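# Projection Arcs in Low-Rank Metrics: Worst-Case Size and the Hardness of Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how complicated the line search arc of the projected Newton-Krylov method PNKH-B can be. The arc is the projection of a line onto a box in $\mathbb R^n$. The metric equals a multiple of the identity outside an $l$-dimensional subspace, and that subspace contains the direction of the line. Such an arc has at most $R(n,l)=\sum_{j\le l}2^j\binom nj$ linear pieces. For fixed $l$ and $n\to\infty$, we show that this bound is attained up to a factor $1-o(1)$ when the base point of the line is arbitrary. For the arcs that PNKH-B generates from a feasible point of a strongly convex quadratic program, it is attained up to a factor less than $2e$, whatever the fixed rank. The order $n^l$ persists when the metric has condition number arbitrarily close to one. Finally, we reduce minimum-weight $l$-clique to exact line search along such an arc, using a nearly Euclidean metric and an ill-conditioned quadratic objective. Exact line search is therefore NP-hard when $l$ is part of the input.

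**Key words.** projected Newton-Krylov method, bound-constrained optimization, parametric quadratic programming, lower bounds

**AMS subject classifications.** 90C20, 90C31, 90C60, 52C35

## 1. Introduction

We study the line search arc of PNKH-B, the method of Kan, Wu Fung, and Ruthotto [15] for problems of the form

$$\min_x f(x)\quad\text{subject to}\quad x\in C=[\underline b,\overline b]\subset\mathbb R^n .$$

At an iterate $x\in C$, the method applies $l$ Lanczos steps to the Hessian, starting from $\nabla f(x)$. This gives a matrix $V\in\mathbb R^{n\times l}$ with orthonormal columns and a tridiagonal matrix $T$. With a shift $c>0$, the metric and the search direction are

$$\tilde H=VTV^\top+c(I-VV^\top),\qquad d=-VT^{-1}V^\top\nabla f(x). \tag{1.1}$$

The next iterate is chosen on the arc

$$z(\mu)=\operatorname*{arg\,min}_{z\in C}\|z-(x+\mu d)\|_{\tilde H},\qquad 0\le\mu\le1. \tag{1.2}$$

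The low rank makes a single point of this arc accessible: an interior point iteration for (1.2) costs $O(nl^2)$ operations [15]. The method backtracks in $\mu$ and solves a new projection problem for each trial step.

For the Euclidean metric one can do more. The arc then has at most $n+1$ linear pieces, so it can be computed in full and a quadratic can be minimized along it exactly. It is natural to hope that a low-rank metric allows the same at a cost polynomial in $n$ and $l$. One could then trace the arc once and replace backtracking by an exact search.

In this paper, we show that this improvement is not available in the worst case, and we quantify the obstruction. Let

$$R(n,l)=\sum_{j=0}^l2^j\binom nj ,$$

so that $R(n,l)=(1+O(1/n))(2n)^l/l!$ for fixed $l$. A standard counting argument bounds the number of pieces by $R(n,l)$. Our contributions are the following lower bounds.

1. If $x$ may be infeasible, then for each fixed $l$ there are arcs with $(1-o(1))R(n,l)$ pieces (Theorem 4.1).
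2. For each fixed $l\ge2$, PNKH-B generates arcs with at least $(\frac12(1-\frac1l)^{l-1}-o(1))R(n,l)$ pieces. The iterate is the center of the box, the objective is a strongly convex quadratic, and the exact Hessian is used (Theorem 5.1). The constant exceeds $1/(2e)$ for every $l$.
3. For all $l\ge1$, $m\ge2$, and $n\ge l(m+3)+1$, it generates arcs with $m^l$ pieces in a metric whose condition number is arbitrarily close to one. For suitable ill-conditioned quadratics, exact line search along these arcs solves minimum-weight $l$-clique (Theorem 6.1).

We make no claim about conditioning in the first two results, and all our boxes have sides of very different lengths. The results limit exact searches and solvers that trace the arc, such as parametric active set methods [12]. They do not affect the backtracking used in [15].

Section 2 discusses earlier work. Section 3 reduces the arc to an equation in $l$ variables and gives the upper bound. Sections 4, 5, and 6 prove the three lower bounds, and Section 7 lists open questions.

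## 2. Related Work

Searches along a Euclidean projection arc are classical [5], and L-BFGS-B steps through the breakpoints of such an arc to find its Cauchy point [6]. Becker, Fadili, and Ochs [4] reduce a proximal step in a diagonal plus low-rank metric to a low-dimensional equation. We use the same kind of reduction. Earlier lower bounds for solution paths can be grouped by whether the dimension grows with the number of constraints.

When it does, exponentially long paths are known for linear complementarity problems [11, 18], support vector machines [14], and the Lasso [16]. In the last case, Mairal and Yu show that the worst path with $n$ variables has exactly $(3^n+1)/2$ pieces. These examples do not determine the growth in $n$ at a fixed rank.

In fixed dimension, the known results concern polyhedra. Amenta and Ziegler [2] determine the order of the largest shadow of a polytope. Fukuda and Kaluzny [13] show that the criss-cross method can visit $\Omega(n^l)$ vertices of an arrangement in $\mathbb R^l$. The work closest to ours is that of Rörig, Witte, and Ziegler [19]. They prove that a planar section of an $(l+1)$-dimensional zonotope with $n$ zones can have $\Theta(n^l)$ vertices. This is a polyhedral analogue of our problem and already suggests the exponent $l$.

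The usual way to reach this exponent is to split the constraints into $l$ groups and let each group drive a zigzag through the next. The same idea is used to count linear regions of neural networks [17], and we borrow it. By itself it uses only the $l$-tuples of constraints with one member in each group, asymptotically a fraction of at most $l!/l^l$. Our main construction removes this exponential loss by letting each group take different places in many zigzags. To our knowledge, the leading constant was not known, nor were such bounds known for feasible starts and Lanczos metrics. Using a long path to enumerate the candidate solutions of a hard problem, as we do in Section 6, is in the spirit of Disser and Skutella [8].

**Example 1.** The basic effect is visible for $n=l=2$. Let $f(z)=g^\top z+\frac12z^\top Gz$ with

$$G=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad g=\begin{pmatrix}-21\\7\end{pmatrix},\qquad C=[-5,5]\times[-1,1],\qquad x=0 .$$

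Here $\tilde H=G$. The arc has breakpoints at $\mu=\frac17,\frac37,\frac47,\frac67$, where it takes the values $(2,1)$, $(5,1)$, $(5,1)$, $(5,-1)$. After the first variable stops, the second leaves its upper bound and crosses the box. On a Euclidean arc from a feasible point, no variable ever reverses direction.

## 3. The Projection Arc

In this section, we fix our terminology, prove the upper bound, and introduce the model used in all three constructions.

### 3.1. Definitions and Upper Bound

A *rank-$l$ arc* is a map (1.2), defined for all $\mu\in\mathbb R$. Here $\tilde H$ has the form in (1.1) with any $T\succ0$ and $c>0$, the direction $d$ lies in $\operatorname{range}V$, and $x\in\mathbb R^n$ is arbitrary.

A *PNKH-B arc* is the restriction to $[0,1]$ of a rank-$l$ arc with three further properties:

- the base point $x$ lies in $C$;
- $V$ and $T$ come from $l$ Lanczos steps on the exact Hessian of a strongly convex quadratic $f$, started at $\nabla f(x)$;
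- $d$ is given by (1.1).

This is the basic variant of [15], without active set estimates. A *piece* is a maximal interval of positive length on which $z(\cdot)$ is affine.

We write $\operatorname{clip}(t;\alpha,\beta)=\min\{\max\{t,\alpha\},\beta\}$ for scalars and $\operatorname{clip}(\cdot)$ for the Euclidean projection onto $C$. The coordinate vectors are $e_1,e_2,\dots$, and unmarked norms are Euclidean.

**Theorem 3.1 (Upper Bound).** *Every rank-$l$ arc in $\mathbb R^n$ has at most $R(n,l)$ pieces.*

*Proof.* Write $\tilde H/c=I+VSV^\top$ with $S=T/c-I$, and write $d=Vp$. A point $z$ is the projection of $y$ if and only if $z=\operatorname{clip}(z-\tilde H(z-y)/c)$. Hence $z=z(\mu)$ if and only if some $u\in\mathbb R^l$ satisfies

$$z=\operatorname{clip}(x+Vu),\qquad u=\mu p-SV^\top(z-x-\mu d). \tag{3.1}$$

The map $u\mapsto\operatorname{clip}(x+Vu)$ is affine on each closed cell of an arrangement of at most $n$ pairs of parallel hyperplanes. When one pair is added, each of its two hyperplanes creates as many new cells as it has regions cut out by the earlier pairs. Since $R(n,l)=R(n-1,l)+2R(n-1,l-1)$ and $R(n,0)=R(0,l)=1$, induction shows that there are at most $R(n,l)$ cells.

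For $u$ in a fixed closed cell, the solutions $(u,z,\mu)$ of (3.1) form a convex set. Its image in the $(\mu,z)$-space is a convex subset of the graph of the arc. Thus at most $R(n,l)$ intervals, on each of which the arc is affine, cover $\mathbb R$. ∎

### 3.2. Slab Systems

A *slab system* in $\mathbb R^r$ consists of a matrix $Q\succ0$ and $n$ slabs $\underline b_i\le a_i^\top u\le\overline b_i$ with finite bounds $\underline b_i<\overline b_i$. We require that the matrix $A$ with rows $a_i^\top$ has rank $r$. Zero rows with bounds $[-1,1]$ may be added to increase $n$. Define

$$F(u)=Qu+A^\top\operatorname{clip}(Au),\qquad M=I+AQ^{-1}A^\top .$$

The matrix $M$ has the form in (1.1) with $\operatorname{range}V=\operatorname{range}A$, $c=1$, and $T\succ I$. The map $F$ is the gradient of a strongly convex function. Hence it is bijective, and

$$\|F^{-1}(b)-u\|\le\|b-F(u)\|/\lambda_{\min}(Q)\quad\text{for all }u,b. \tag{3.2}$$

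A point $u$ is *regular* if no $a_i^\top u$ equals one of its bounds. Its *pattern* records, for every $i$, whether $a_i^\top u$ is below, inside, or above its interval. A line or open segment *shows* a pattern if it contains $F(u)$ for some regular $u$ with that pattern.

**Lemma 3.2 (Patterns and Pieces).** *Let $F(u(\mu))=q+\mu p$. Then $\operatorname{clip}(Au(\mu))$ is the rank-$r$ arc with*

$$\tilde H=M,\qquad x=M^{-1}AQ^{-1}q,\qquad d=M^{-1}AQ^{-1}p .$$

*On any open interval of parameters, this arc has at least as many pieces as the corresponding segment shows patterns. The patterns shown persist under small changes of $Q$ and $p$.*

*Proof.* Put $z=\operatorname{clip}(Au)$ with $u=u(\mu)$. Then

$$Au=AQ^{-1}(q+\mu p-A^\top z)=z-M(z-x-\mu d).$$

Applying $\operatorname{clip}$ gives the optimality condition for (1.2). Also $d\in\operatorname{range}A$, because $M$ maps this subspace onto itself.

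By (3.2), $u(\mu)$ depends continuously on $\mu$, $Q$, and $p$. This proves the last claim. It also shows that each pattern is shown on an open interval of parameters, during which the arc stays in the relative interior of one face of $C$. Different patterns give different faces, and the face cannot change in the interior of a piece. ∎

## 4. Proof of the Sharp Bound

We now show that the leading term in Theorem 3.1 is correct. We begin with the statement.

**Theorem 4.1 (Sharp Bound).** *Fix $l\ge1$. For all large $n$ there is a rank-$l$ arc in $\mathbb R^n$, with a bounded box and a possibly infeasible base point, that has at least*

$$\big(1-O(n^{-1/(l+1)})\big)R(n,l)$$

*pieces. The implied constant depends only on $l$.*

The construction uses many thin bundles of parallel slabs. Wherever $l$ bundles cross, they form a small grid. The first lemma gives a local equation whose solutions meet every cell of such a grid. The second lemma produces this equation at all crossings simultaneously, using a number of additional slabs that does not depend on the size of the bundles.

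For an integer $m\ge1$ and $\varepsilon>0$, let $\psi_\varepsilon$ be the function on $[0,2m\varepsilon]$ that is affine between consecutive multiples of $\varepsilon$ and satisfies $\psi_\varepsilon(i\varepsilon)=(-1)^{i+1}\varepsilon/4$. Comparing values at these multiples gives

$$\sum_{i=1}^m\operatorname{clip}\big(v-(2i-2)\varepsilon;0,\varepsilon\big)=\frac v2+\frac\varepsilon4+\psi_\varepsilon(v),\qquad0\le v\le2m\varepsilon. \tag{4.1}$$

**Lemma 4.2 (Tridiagonal Chain).** *Let $J\in\mathbb R^{r\times r}$ be tridiagonal with nonzero subdiagonal entries, and let $\lambda>0$. There is $\theta\in(0,1)$, depending only on $J,\lambda,m$, with the following property. If $0<\varepsilon_{j+1}\le\theta\varepsilon_j$ for all $j<r$, then each of the $(2m)^r$ open cells*

$$\prod_{j=1}^r\big((i_j-1)\varepsilon_j,\ i_j\varepsilon_j\big),\qquad i_j\in\{1,\dots,2m\},$$

*contains a point $v$ with $\lambda v+J\psi(v)\in\mathbb Re_1$, where $\psi(v)=(\psi_{\varepsilon_j}(v_j))_j$.*

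*Proof.* We must make rows $2,\dots,r$ vanish. Choose $v_r$ anywhere in its interval. Once $v_{j+1},\dots,v_r$ are chosen, row $j+1$ prescribes a value for $\psi_{\varepsilon_j}(v_j)$ of magnitude at most

$$(2m\lambda+\|J\|)\,\varepsilon_{j+1}/|J_{j+1,j}| .$$

For small $\theta$ this is less than $\varepsilon_j/4$. The function $\psi_{\varepsilon_j}$ maps each of the $2m$ open intervals onto $(-\varepsilon_j/4,\varepsilon_j/4)$. So we can choose $v_j$ in the required interval. ∎

**Lemma 4.3 (All Crossings).** *For integers $k\ge r\ge1$ and $m\ge1$, there is a slab system in $\mathbb R^r$ with at most $km+(r+1)\binom kr$ slabs in which some line shows at least $\binom kr(2m)^r$ patterns.*

*Proof.* We take $Q=I$ and proceed in four steps.

*Step 1: the crossings.* For $h=1,\dots,k$, put $\tau_h=2^h$ and

$$v_h(u)=\tau_h^r+u_1\tau_h^{r-1}+\dots+u_r=\tau_h^r+\nu_h^\top u .$$

Let $\mathcal I$ be an $r$-element subset of $\{1,\dots,k\}$, and let $u^{\mathcal I}$ consist of the nonleading coefficients of $\prod_{h\in\mathcal I}(\tau-\tau_h)$. Then $v_h(u^{\mathcal I})=0$ exactly when $h\in\mathcal I$. The first coordinates $u_1^{\mathcal I}=-\sum_{h\in\mathcal I}2^h$ are distinct for different sets $\mathcal I$.

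Let $N_{\mathcal I}$ be the invertible Vandermonde matrix with rows $\nu_h^\top$, $h\in\mathcal I$, in increasing order of $h$. Lagrange interpolation gives $e_1=N_{\mathcal I}^\top\gamma$, where

$$\gamma_h=\prod_{h'\in\mathcal I\setminus\{h\}}(\tau_h-\tau_{h'})^{-1}\ne0 .$$

Let $L$ be the matrix of the quadratic form $\xi_1^2+\sum_{j<r}(\xi_{j+1}-\xi_j)^2$. It is positive definite and maps the all-ones vector to $e_1$. Therefore

$$J_{\mathcal I}=\operatorname{diag}(\gamma)^{-1}L\operatorname{diag}(\gamma)^{-1}$$

is positive definite and tridiagonal with nonzero subdiagonal, and

$$J_{\mathcal I}N_{\mathcal I}^{-\top}e_1=J_{\mathcal I}\gamma\ \text{ is a nonzero multiple of }e_1. \tag{4.2}$$

*Step 2: slabs that set the local curvature.* Choose $\lambda$ so large that, for every $\mathcal I$,

$$P_{\mathcal I}=\lambda N_{\mathcal I}^\top J_{\mathcal I}^{-1}N_{\mathcal I}-I-\tfrac12N_{\mathcal I}^\top N_{\mathcal I}\succ0 .$$

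Write $P_{\mathcal I}=\sum_{j=1}^ra_{\mathcal I,j}a_{\mathcal I,j}^\top$, where no $a_{\mathcal I,j}$ is orthogonal to any $u^{\mathcal I'}-u^{\mathcal I}$ with $\mathcal I'\ne\mathcal I$. The columns of $P_{\mathcal I}^{1/2}O$ have this property for almost every orthogonal matrix $O$.

Add the slabs $|a_{\mathcal I,j}^\top(u-u^{\mathcal I})|\le\omega$, with $\omega>0$ so small that they contain no other point $u^{\mathcal I'}$. Then choose closed balls $B_{\mathcal I}$ centered at the points $u^{\mathcal I}$, small enough that:

- $B_{\mathcal I}$ lies in the interior of its own $r$ slabs and misses all the others;
- $v_h\ne0$ on $B_{\mathcal I}$ for $h\notin\mathcal I$;
- the projections of the balls onto the first coordinate axis are disjoint.

*Step 3: the bundles.* Put $\varepsilon_h=\varepsilon^h$. For each $h$, add $m$ slabs with vector $\nu_h$, namely

$$(2i-2)\varepsilon_h\le v_h(u)\le(2i-1)\varepsilon_h,\qquad i=1,\dots,m.$$

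Take $\varepsilon>0$ below the constant $\theta$ of Lemma 4.2 for every $J_{\mathcal I}$. Take it also so small that bundle $h$ misses $B_{\mathcal I}$ whenever $h\notin\mathcal I$, and that

$$D_{\mathcal I}=\{u:\ 0\le v_h(u)\le2m\varepsilon_h\text{ for all }h\in\mathcal I\}\subset B_{\mathcal I}.$$

On $D_{\mathcal I}$ we use the coordinates $v=(v_h)_{h\in\mathcal I}=N_{\mathcal I}(u-u^{\mathcal I})$. A slab that misses $B_{\mathcal I}$ contributes a constant to $F$ there. By (4.1) and the definition of $P_{\mathcal I}$, there is a constant vector $q_{\mathcal I}$ with

$$F(u)=q_{\mathcal I}+N_{\mathcal I}^\top J_{\mathcal I}^{-1}\big(\lambda v+J_{\mathcal I}\psi(v)\big),\qquad u\in D_{\mathcal I}. \tag{4.3}$$

*Step 4: slabs that align the constants.* Order the balls by their first coordinates. For consecutive sets $\mathcal I,\mathcal I'$, put $w=q_{\mathcal I}-q_{\mathcal I'}+\alpha e_1$. For large $\alpha$, a hyperplane with normal $w$ strictly separates the balls up to $B_{\mathcal I}$ from the later ones, and $w$ points toward the later ones.

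Add a slab around this hyperplane with vector $\beta w$ and an interval of length $1/\beta$. Its thickness is $1/(\beta^2\|w\|)$, so for large $\beta$ it misses every ball. Its contribution to $F$ is constant on each side, and the two constants differ by $w$.

After all these slabs are added, (4.3) holds with new constants that lie on a single line $q+\mathbb Re_1$. By (4.2), a point $u\in D_{\mathcal I}$ is mapped to this line whenever $\lambda v+J_{\mathcal I}\psi(v)\in\mathbb Re_1$. Lemma 4.2 supplies $(2m)^r$ such points. They are regular, and the bundles distinguish their patterns. The slabs of Step 4 distinguish points in different balls.

Steps 2, 3, and 4 use $r\binom kr$, $km$, and $\binom kr-1$ slabs, respectively. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 with

$$r=l,\qquad k=\lfloor n^{1/(l+1)}\rfloor,\qquad m=\Big\lfloor\frac{n-(l+1)\binom kl}{k}\Big\rfloor,$$

and pad the system to $n$ slabs. Both $km/n$ and $l!\binom kl/k^l$ equal $1-O(n^{-1/(l+1)})$. So the line shows at least $(1-O(n^{-1/(l+1)}))(2n)^l/l!$ patterns, and Lemma 3.2 completes the proof. ∎

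## 5. Proof of the Bound for PNKH-B

In this section, we impose the remaining features of PNKH-B: a feasible iterate, step sizes in $[0,1]$, and a metric produced by the Lanczos process. Together they cost at most an absolute constant factor.

**Theorem 5.1 (Arcs of PNKH-B).** *Fix $l\ge2$ and $c>0$. For all large $n$ there is a PNKH-B arc in $\mathbb R^n$ with rank $l$ and shift $c$ that has at least*

$$\frac12\Big(1-\frac1l\Big)^{l-1}\big(1-O(n^{-1/l})\big)R(n,l)$$

*pieces. The iterate is the center of a bounded box, and all eigenvalues of $T$ exceed $c$.*

The bundles of Section 4 consist of disjoint slabs, whereas a feasible start calls for slabs with a common point. The next lemma adds one dimension, in which all slabs can be tilted to meet at the origin. It uses the same dimension to traverse the original path many times.

**Lemma 5.2 (Lifting).** *Suppose a line shows $N$ patterns in a system of $n'$ slabs in $\mathbb R^r$, and let $k\ge2$. Then there is a system of $n'+k$ slabs in $\mathbb R^{r+1}$, all symmetric about the origin, in which a segment $\{\mu\hat p:0<\mu<1\}$ shows at least $kN$ patterns.*

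*Proof.* Parametrize the line so that the $N$ regular points $w^1,\dots,w^N$ satisfy $F(w^i)=q+\lambda_ip$ with $0<\lambda_i<1$. Let $o$ and $h$ be the vectors of midpoints and half-lengths of the given intervals.

For $\delta>0$, put $t_j=1+(j-1)\delta$, $\kappa_1=1/\delta$, and $\kappa_j=2(-1)^{j-1}/\delta$ for $2\le j\le k$. The function

$$\lambda(t)=\sum_{j=1}^k\kappa_j\big(t-\min\{t,t_j\}\big)$$

maps each interval $(t_j,t_j+\delta)$ onto $(0,1)$.

In the variables $(t,w)\in\mathbb R\times\mathbb R^r$, and for $\eta>0$, take the slabs

$$|a_i^\top w-o_it|\le h_i\quad(i\le n'),\qquad|t/\eta+\eta\kappa_jp^\top w|\le t_j/\eta\quad(j\le k).$$

Their matrix has rank $r+1$, because $\kappa_1\ne\kappa_2$ and $A$ has rank $r$. Take

$$\hat Q=\begin{pmatrix}\beta&b^\top\\b&Q\end{pmatrix},\qquad b=A^\top o-q-p\sum_j\kappa_j,$$

with $\beta$ large enough that $\hat Q\succ0$. The last $r$ components of the new map $\hat F$ are

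$$\hat F_w(t,w)=Qw+bt+A^\top\operatorname{clip}(Aw-ot;-h,h)+p\sum_j\kappa_j\operatorname{clip}(t+\eta^2\kappa_jp^\top w;-t_j,t_j).$$

For $1\le t\le1+k\delta$ and $w$ in a fixed bounded set, it follows that

$$\hat F_w(t,w)=F(w)-q-\lambda(t)p+O(\delta)+O(\eta^2/\delta^2),$$

with constants independent of $\delta$ and $\eta$.

Fix $i\le N$ and $j\le k$, and choose $t\in(t_j,t_j+\delta)$ with $\lambda(t)=\lambda_i$. The map $\hat F_w(t,\cdot)$ is strongly monotone with modulus $\lambda_{\min}(Q)$. As in (3.2), it has a zero $w$ within $O(\delta)+O(\eta^2/\delta^2)$ of $w^i$.

Choose first $\delta$ and then $\eta$ sufficiently small. All $kN$ points $(t,w)$ obtained in this way are then regular. The point for $(i,j)$ has the pattern of $w^i$ on the first $n'$ slabs and lies above exactly the first $j$ new slabs. So their patterns are distinct.

At each of these points, $\hat F(t,w)=\alpha e_1$ for some $\alpha$. Since $\hat F(0)=0$ and $\hat F$ is strictly monotone, we have $t\alpha>0$, and thus $\alpha>0$. It remains to let $\hat p$ be a sufficiently large multiple of $e_1$. ∎

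*Proof of Theorem 5.1.* Put $k=\lfloor n/l\rfloor$. Apply Lemma 5.2 to the system from the proof of Theorem 4.1 with $n-k$ slabs in dimension $l-1$. We obtain a system $(Q,A)$ in $\mathbb R^l$ with a box centered at $0$, and a segment $\{\mu p:0<\mu<1\}$. The number of patterns shown is at least

$$k\,\frac{(2(n-k))^{l-1}}{(l-1)!}\big(1-O(n^{-1/l})\big)=\frac12\Big(1-\frac1l\Big)^{l-1}\frac{(2n)^l}{l!}\big(1-O(n^{-1/l})\big).$$

As $Q$ varies in an open set of symmetric matrices, so does the restriction of $M$ to $\operatorname{range}A$. By Lemma 3.2, we may therefore perturb $Q$ so that this restriction has $l$ distinct eigenvalues. We may then perturb $p$ so that $g=-AQ^{-1}p$ has a nonzero component along each of its eigenvectors.

Let $f(z)=g^\top z+\frac12z^\top Mz$ and $x=0$. The $l$th Krylov subspace of $M$ and $g$ is $\operatorname{range}A$. With $c=1$, (1.1) gives $\tilde H=M$, $T\succ I$, and $d=-M^{-1}g$. So the PNKH-B arc is the arc of Lemma 3.2. For general $c$, replace $f$ by $cf$. ∎

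**Remark 5.3.** Multiplying the box and $g$ by a large constant only rescales the arc. After this scaling, the iterate is farther from the boundary than any prescribed margin, so both active set estimates of [15] are empty. Theorem 5.1 therefore holds for all three variants of PNKH-B.

## 6. Hardness of Exact Line Search

In this section, we give an explicit family with rational data and a nearly Euclidean metric. By *exact line search* we mean computing $\min_{0\le\mu\le1}f(z(\mu))$ from $f$, $C$, $x$, $l$, and $c$.

An instance of *minimum-weight $l$-clique*, in its $l$-partite form, consists of integers $w_{jk}(a,b)$ for $1\le j<k\le l$ and $1\le a,b\le m$. It asks for

$$w^*=\min_{\mathbf i\in\{1,\dots,m\}^l}w(\mathbf i),\qquad w(\mathbf i)=\sum_{j<k}w_{jk}(i_j,i_k).$$

**Theorem 6.1 (Nearly Euclidean Metrics).** *Let $l\ge1$, $m\ge2$, and $n\ge l(m+3)+1$, and let $\delta_0>0$ be rational. The following hold for PNKH-B arcs in $\mathbb R^n$ with rank $l$, shift $c=1$, and $I\preceq\tilde H\preceq(1+\delta_0)I$.*

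1. *There is such an arc with at least $m^l$ pieces for an objective whose Hessian equals $\tilde H$.*
2. *For another strongly convex quadratic $f$ that generates the same arc, some sublevel set of $\mu\mapsto f(z(\mu))$ has at least $m^l$ connected components.*
3. *From any clique instance one can construct, in polynomial time, rational data for such an arc so that the value of the exact line search determines $w^*$.*

*In parts 2 and 3, the bound on the condition number applies to $\tilde H$ only, not to the Hessian of $f$.*

### 6.1. The Arc

By padding, we may assume $n=l(m+3)+1$. Let $0<\delta\le\min\{\delta_0,1/2\}$ and $\Lambda\ge1$ be parameters, and put

$$s=\frac{\delta}{12\,l(m+1)^2},\qquad\varepsilon_j=s^{2j},\qquad\sigma_i=2(-1)^i\ \ (0\le i<m),\qquad\sigma_m=(-1)^m .$$

Since $\sum_{k\ge i}\sigma_k=(-1)^i$, we have

$$\sum_{k=0}^m\sigma_k\operatorname{clip}(t;0,2k+1)=(-1)^i(t-2i)\quad\text{for }|t-2i|\le1,\ 1\le i\le m. \tag{6.1}$$

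With the convention $e_{l+1}=0$, consider the following slabs in $\mathbb R^l$.

| Variable | Row of $A$ | Interval |
|---|---|---|
| $z_{j,i}$, $1\le j\le l$, $0\le i\le m$ | $e_j-\sigma_ie_{j+1}$ | $[0,(2i+1)\varepsilon_j]$ |
| $z_0$ | $\Lambda e_1$ | $[0,\Lambda\varepsilon_1]$ |
| $z_j^\pm$, $1\le j\le l$ | $e_1\pm e_j$ | $[-1,0]$ |

Take $Q^{-1}=\operatorname{diag}(s\Lambda^{-4},s,\dots,s)$ and $g=-Ae_1$. Then

$$\operatorname{tr}(AQ^{-1}A^\top)\le s\big(5l(m+1)+1+4l\big)\le\delta,$$

so $I\preceq M\preceq(1+\delta)I$.

Let $F(u(\mu))=\mu Qe_1$. By Lemma 3.2, $z(\mu)=\operatorname{clip}(Au(\mu))$ is the arc with metric $M$, base point $0$, and direction $-M^{-1}g$. We write $t_j(\mu)=u_j(\mu)/\varepsilon_j$.

**Lemma 6.2 (Lanczos Realization).** *Let $E\succeq0$ satisfy $EA=0$. Then $z(\cdot)$ is the PNKH-B arc of $f(z)=g^\top z+\frac12z^\top(M+E)z$ at $x=0$ with $c=1$.*

*Proof.* We have $(M+E)A=A(I+Q^{-1}A^\top A)$. The row of $z_0$ and each pair of rows $e_1\pm e_j$ contribute diagonal matrices to $A^\top A$. Thus $A^\top A$ is tridiagonal with subdiagonal entries $-\sum_i\sigma_i=-1$. Since $Q$ is diagonal and $g=-Ae_1$, the $l$th Krylov subspace is $\operatorname{range}A$. The Hessian agrees with $M$ there, and $M$ is the identity on the orthogonal complement. Hence $\tilde H=M$ and $d=-M^{-1}g$. ∎

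**Lemma 6.3 (The Arc Scans a Grid).** *For all $\mu\ge0$, we have $z_j^\pm=0$ for $j\le l$ and $|u_{j+1}|\le\delta\varepsilon_j/4$ for $j<l$. For every $\mathbf i\in\{1,\dots,m\}^l$, there is $\mu_{\mathbf i}\in(0,1)$ at which $\|t-2\mathbf i\|_\infty\le\delta$ and $z_0=\Lambda\varepsilon_1$.*

*Proof.* First omit the variables $z_j^\pm$. The equation for $u$ then reads

$$u_1+s\Lambda^{-4}\Big(\Lambda z_0+\sum_iz_{1,i}\Big)=\mu, \tag{6.2}$$

$$\frac{u_{j+1}}s+\sum_iz_{j+1,i}=\sum_i\sigma_iz_{j,i},\qquad 1\le j<l. \tag{6.3}$$

Since $|z_{j,i}|\le3\|u\|_\infty$, (6.3) gives $|u_{j+1}|\le9s(m+1)\|u\|_\infty$, and $9s(m+1)<1$. Hence $\|u\|_\infty=|u_1|$. Monotonicity and $F(0)=0$ give $u_1\ge0$, so $u_1\pm u_j\ge0$. The omitted variables are therefore zero, and $u$ also solves the full system.

Next, $\sum_iz_{j,i}\le(m+1)^2\varepsilon_j$. So (6.3) gives $|u_{j+1}|\le3s(m+1)^2\varepsilon_j\le\delta\varepsilon_j/4$.

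For the last claim, we solve (6.3) backward, starting from $u_l=2i_l\varepsilon_l$. Suppose $u_{j+1},\dots,u_l$ have been chosen with $|t_k-2i_k|\le\delta$. The left side of (6.3) is then fixed and lies in $[0,2(m+1)^2\varepsilon_{j+1}/s]$. By (6.1), for $|t_j-2i_j|\le\delta$ the right side differs from $(-1)^{i_j}(t_j-2i_j)\varepsilon_j$ by at most

$$4(m+1)u_{j+1}\le8(m+1)^2\varepsilon_{j+1}.$$

Since $10(m+1)^2\varepsilon_{j+1}/s<\delta\varepsilon_j$, the intermediate value theorem gives a solution with $|t_j-2i_j|\le\delta$.

Finally, define $\mu_{\mathbf i}$ by (6.2). We have $\varepsilon_1<u_1\le(2m+1)\varepsilon_1$, which gives $z_0=\Lambda\varepsilon_1$ and $0<\mu_{\mathbf i}<1$. ∎

### 6.2. The Objective

Lemma 6.2 lets us add curvature that the Lanczos process does not see. We use it to encode the weights.

*Proof of Theorem 6.1.* For $1\le j\le l$ and $1\le i\le m$, define

$$y_{j,i}(z)=\frac{z_{j,i}-z_{j,i-1}}{\varepsilon_j}-1,\qquad Y_{j,i}(t)=\operatorname{clip}(t_j-2i;-1,1).$$

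Along the arc, Lemma 6.3 shows that $z_{j,i}/\varepsilon_j$ is within $\delta/2$ of $\operatorname{clip}(t_j;0,2i+1)$. Hence

$$\|y(z(\mu))-Y(t(\mu))\|_\infty\le\delta,\qquad\|y(z(\mu_{\mathbf i}))-Y(2\mathbf i)\|_\infty\le2\delta. \tag{6.4}$$

*Encoding the weights.* Define affine functions of $y$ by $\chi_{j,m}=1+y_{j,m}$ and $\chi_{j,a}=y_{j,a}-y_{j,a+1}-\chi_{j,a+1}$ for $a<m$. At $y=Y(2\mathbf i)$ we have $y_{j,a}=\operatorname{sign}(i_j-a)$, so $\chi_{j,a}$ is the indicator of $i_j=a$. The quadratic polynomial

$$W(y)=\sum_{j<k}\sum_{a,b}w_{jk}(a,b)\,\chi_{j,a}\chi_{k,b}$$

therefore satisfies $W(Y(2\mathbf i))=w(\mathbf i)$. Let $K\ge1$ be an integer that bounds $\|\nabla W\|$ and $\|\nabla^2W\|$ on $[-2,2]^{lm}$, and put

$$\Psi(y)=K^2\big(\|y\|^2-l(m-1)\big)+W(y).$$

Then $\nabla^2\Psi\succeq I$ and $\Psi(Y(2\mathbf i))=w(\mathbf i)$.

Given $t\in\mathbb R^l$, let $2\mathbf i$ be a nearest point of $\{2,4,\dots,2m\}^l$, and put $\rho=\|Y(t)-Y(2\mathbf i)\|$. The two vectors differ only in the entries $(j,i_j)$, where the second one vanishes. Thus $\|Y(t)\|^2=l(m-1)+\rho^2$, and

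$$\Psi(Y(t))\ge K^2\rho^2-K\rho+w(\mathbf i)\ge w^*-\tfrac14. \tag{6.5}$$

Choose $\delta$ so small that $\Psi$ changes by at most $1/16$ between any two points of $[-2,2]^{lm}$ at $\ell_\infty$-distance at most $2\delta$.

*Making the encoding homogeneous.* With $B=|\Psi(0)|+K^2$, strong convexity gives $\Psi+B\ge0$ everywhere. Write $\Psi(y(z))+B=\Theta_2(z)+\Theta_1(z)+\Theta_0$, where $\Theta_k$ is homogeneous of degree $k$ in the variables $z_{j,i}$. With $\xi=z_0/(\Lambda\varepsilon_1)$, define the quadratic form

$$\Theta(z)=\Theta_2(z)+\xi\,\Theta_1(z)+\xi^2\Theta_0 .$$

It is positive semidefinite, being the homogenization of a nonnegative quadratic polynomial. On the box we have $0\le\xi\le1$ and

$$|\Theta(z)-\Psi(y(z))-B|\le B'(1-\xi),$$

where $B'$ is a bound for $|\Theta_1|+2|\Theta_0|$ on the box. This bound does not depend on $\Lambda$, so we may choose $\Lambda$ with $\Lambda^2\varepsilon_1\ge32B'$.

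*Hiding it from the Lanczos process.* Let $P:\mathbb R^n\to\mathbb R^l$ be given by $(Pz)_j=(z_j^+-z_j^-)/2$. Then $PA=I$, and $Pz=0$ along the arc. Set

$$f(z)=g^\top z+\tfrac12z^\top Mz+16\,\Theta(z-APz).$$

Since $(I-AP)A=0$, Lemma 6.2 applies to $f$.

*Evaluating along the arc.* The sum of all variables $z_{j,i}$ is at most $l(m+1)^2\varepsilon_1\le s$. Consequently, along the arc, $g^\top z+\frac12z^\top Mz$ differs by at most $1$ from

$$\varphi(\xi)=-\Lambda z_0+\tfrac12z_0^2=-\Lambda^2\varepsilon_1\xi+\tfrac12\Lambda^2\varepsilon_1^2\xi^2 .$$

Moreover, $\varphi(\xi)-\varphi(1)\ge\frac12\Lambda^2\varepsilon_1(1-\xi)\ge16B'(1-\xi)$. Put

$$\hat f(\mu)=\frac{f(z(\mu))-\varphi(1)}{16}-B .$$

Combining these estimates with (6.4), and using $\xi=1$ at $\mu_{\mathbf i}$, we obtain

$$\hat f(\mu)\ge\Psi(Y(t(\mu)))-\tfrac18\quad(0\le\mu\le1),\qquad\hat f(\mu_{\mathbf i})\le w(\mathbf i)+\tfrac18. \tag{6.6}$$

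*Part 3.* By (6.5) and (6.6), $w^*-\frac38\le\min\hat f\le w^*+\frac18$. Rounding $\min\hat f$ gives $w^*$. The numbers $K,\delta,B,B',\Lambda$ can be chosen, in this order, from sums of absolute values of coefficients. They and the $\varepsilon_j$ have polynomial encoding length, so the construction takes polynomial time.

*Part 2.* Take all weights zero and $K=1$, so that $\Psi(Y(t))=\rho^2$. The open cubes $\|t-2\mathbf i\|_\infty<1$ are disjoint, and $\rho\ge1$ on their boundaries. By (6.6), $\hat f\ge7/8$ whenever $t(\mu)$ lies on such a boundary, while $\hat f(\mu_{\mathbf i})\le1/8$. Since $t(\cdot)$ is continuous, the $m^l$ points $\mu_{\mathbf i}$ lie in different components of $\{\hat f\le1/2\}$.

*Part 1.* The function $\hat f$ is convex on each piece, so each piece meets at most one of these components. The arc thus has at least $m^l$ pieces. By Lemma 6.2 with $E=0$, it is also generated by the objective with Hessian $M=\tilde H$. ∎

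**Corollary 6.4 (Complexity of Exact Line Search).** *Consider exact line search along PNKH-B arcs of strongly convex quadratics, with a metric of condition number at most $1+\delta_0$ for a fixed $\delta_0>0$.*

1. *With $l$ part of the input, the problem is NP-hard and W[1]-hard in $l$. Under the exponential time hypothesis, it has no algorithm with running time $\phi(l)N^{o(l)}$, where $N$ is the input length and $\phi$ is computable.*
2. *For fixed $l\ge3$ and $0<\eta<1$, suppose it can be solved in time $O(n^{l-\eta})$ on data with $O(\log n)$ bits per entry. Then minimum-weight $l$-clique with polynomially bounded weights can be solved in time $O(m^{l-\eta})$.*

*Proof.* Given a graph on $m$ vertices, let $w_{jk}(a,b)=0$ if $ab$ is an edge and $w_{jk}(a,b)=1$ otherwise. Then $w^*=0$ exactly when the graph has an $l$-clique. The clique problem is NP-hard and W[1]-hard [9], and it has no $\phi(l)m^{o(l)}$ algorithm under the exponential time hypothesis [7]. This proves part 1.

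For fixed $l$ and polynomially bounded weights, all numbers in the reduction have $O(\log m)$ bits, and $n=O(m)$. The substitutions defining $\chi$, $y(z)$, and $z-APz$, as well as their transposes, take $O(n)$ operations per vector. The Hessian can therefore be assembled in $O(n^2)$ operations. This proves part 2. ∎

The conclusion of part 2 would refute the minimum-weight clique hypothesis [1, 3]. In the other direction, for fixed $l\ge2$ the arrangement in Theorem 3.1 can be constructed in $O(n^l)$ operations [10]. Treating each cell in $O(n^2)$ operations gives an exact line search with $O(n^{l+2})$ arithmetic operations.

## 7. Conclusion

We have determined the worst-case number of pieces of a rank-$l$ projection arc to leading order: for fixed $l$ it is $(1+o(1))(2n)^l/l!$. For the arcs generated by PNKH-B, the same expression is asymptotically correct up to a factor less than $2e$. Thus each additional Lanczos step can multiply the number of pieces by a factor of order $n$, even when the metric is nearly Euclidean. Exact line search along the arc is NP-hard when the rank is part of the input, although the underlying convex quadratic program is solvable in polynomial time.

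Two questions remain open. We have not determined the exact leading constant for a feasible base point. We also do not know whether metrics of bounded condition number can attain a fraction of $R(n,l)$ that is independent of $l$.
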